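# The shape of the set of efficient stationary policies in multiobjective average reward Markov decision processes

Claude

*Autonomous unpublished manuscript*

We determine, up to homotopy, the possible sets of efficient stationary policies of a finite multiobjective Markov decision process with average rewards. We treat both efficiency for a given initial distribution and uniform efficiency over all initial states. In the unichain case these sets are contractible. In the weakly communicating case the set for a strictly positive initial distribution is still contractible, while the other sets are connected and can have the homotopy type of any connected finite complex. In the general multichain case a positive initial distribution also gives exactly the connected types, and uniform efficiency gives every nonempty finite complex. Two objectives suffice for all the constructions.

## 1. Introduction

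This paper asks how much of the geometry of a multiobjective linear program survives in the policy space of an average reward Markov decision process (MDP).

Durinovic, Lee, Katehakis and Filar [4] related the policies that are efficient for an initial distribution β to the efficient points of a linear program. They also compared β-efficiency with the uniform efficiency, or u-efficiency, of Hordijk and Kallenberg [7]. For stationary policies the two notions agree in the unichain case, but they differ in general. The efficient set of a linear program over a polytope is contractible (see Peleg [10]), and methods such as that of Yu and Zeleny [14] explore it by moving between neighbouring points. It is natural to ask whether either kind of efficient policy set inherits this structure.

The closest results known to us concern changes of action in a single state. Li, Ju and Shroff [8] traverse the efficient frontier by such changes for discounted rewards and positive β; see also Sheebaelhamd et al. [12]. Luo and Pappas [9] obtain the corresponding description for unichain average reward processes. For multichain processes, Brázdil et al. [2] study the achievable payoffs and the policies needed to achieve them. We know of no earlier work on the topology of the efficient policy sets in the multichain case.

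Our main result (Theorem 3.7) is the following complete list of the homotopy types that occur. "Complex" always means a nonempty finite simplicial complex.

| Process | β-efficient, β > 0 | β-efficient, β arbitrary | u-efficient |
|---|---|---|---|
| unichain | a point | a point | a point |
| communicating, or weakly communicating | a point | every connected complex | every connected complex |
| general | every connected complex | every connected complex | every complex |

Appendix A adds two computational consequences. The deterministic β-efficient policies of every finite MDP are connected by single-state changes. In contrast, deciding whether two u-efficient policies can be joined by a path of u-efficient stationary policies is PSPACE-complete.

The proofs combine the weighting theorem of [4] with the nerve theorem and a theorem of Smale. The difficulty is that average rewards are discontinuous in the policy, so the efficient sets need not be closed. The longest construction, for communicating processes, is in Appendix B.

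## 2. Definitions and preliminaries

The process has a finite state space $E$, finite action sets $A(i)$, transition probabilities $p(j\mid i,a)$ and rewards $r(i,a)\in\mathbb R^m$. Let $\phi(i,\pi)$ be the vector of lower limiting average expected rewards from state $i$, and let $\phi(\beta,\pi)=\sum_i\beta_i\phi(i,\pi)$.

As in [4], a policy $\pi$ is *β-efficient* if no policy improves one component of $\phi(\beta,\pi)$ without lowering another. It is *u-efficient* if the same is true of the whole array $(\phi^k(i,\pi))_{i,k}$. Competing policies may be randomized and history dependent.

The stationary policies form a product of simplices $C(S)$, with coordinates $\pi_{ia}$. We say that $\pi$ *uses* $a$ in $i$ if $\pi_{ia}>0$. Let $\mathcal E_\beta$ and $\mathcal E_u$ be the subspaces of β-efficient and u-efficient policies in $C(S)$. From now on policies are stationary unless stated otherwise.

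Let $\Lambda$ be the simplex of strictly positive weight vectors, and let $g_\lambda(i)$ be the optimal average reward for $\lambda\cdot r$. Put
$$\Lambda_i(\pi)=\{\lambda\in\Lambda:\lambda\cdot\phi(i,\pi)=g_\lambda(i)\},\qquad O_\lambda=\{\pi:\lambda\in\Lambda_i(\pi)\text{ for all }i\}.$$
Each $O_\lambda$ contains a deterministic policy. Thus $g_\lambda(i)$ is a maximum of finitely many linear functions of $\lambda$.

**Lemma 2.1.** *We have $\pi\in\mathcal E_\beta$ if and only if $\bigcap_{i:\beta_i>0}\Lambda_i(\pi)\ne\emptyset$. We have $\pi\in\mathcal E_u$ if and only if every $\Lambda_i(\pi)$ is nonempty.*

**Proof.** The first statement is Theorem 3.5 of [4] for stationary policies. A competing policy can remember the initial state, so an improvement from one state can be combined with $\pi$ from the others. Hence u-efficiency means efficiency from each initial state separately. □

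In particular $\mathcal E_\beta$ is the same set $\mathcal E_+=\bigcup_\lambda O_\lambda$ for all $\beta>0$. This set lies in $\mathcal E_u$ and in every $\mathcal E_\beta$.

Fix $\lambda$. Take a solution $(g_\lambda,h)$ of the multichain optimality equations [11, Section 9.1] and add a large multiple of $g_\lambda$ to $h$. Then, for all $(i,a)$,
$$g_\lambda(i)\ge\sum_jp(j\mid i,a)g_\lambda(j),\qquad g_\lambda(i)+h(i)\ge\lambda\cdot r(i,a)+\sum_jp(j\mid i,a)h(j).$$
Call $a$ *conserving* if the first relation is an equality, and *tight* if both are. Every state has a tight action. The following criterion is standard.

**Lemma 2.2.** *We have $\lambda\in\Lambda_i(\pi)$ if and only if $\pi$ uses only conserving actions in the states accessible from $i$, and only tight actions in the recurrent ones among them.*

**Proof.** Let $P$, $P^*$ and $\rho$ be the transition matrix, limiting matrix and weighted reward vector of $\pi$. Then
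$$g_\lambda-P^*\rho=\sum_{t\ge0}P^t(g_\lambda-Pg_\lambda)+P^*(g_\lambda+h-\rho-Ph),$$
and both vectors in parentheses are nonnegative. □

Thus efficiency of either kind depends only on the set of actions used.

Let $\omega$ be the policy that chooses uniformly among all actions. The process is *communicating* if $\omega$ is irreducible. It is *weakly communicating* if every state that is recurrent under some stationary policy is accessible under $\omega$ from every state. Unichain processes have this property.

In a weakly communicating process, any recurrent class of a policy becomes the only one if all actions are used outside it. Hence $g_\lambda$ is constant, and
$$\lambda\in\Lambda_i(\pi)\iff\text{every recurrent class accessible from }i\text{ has weighted average reward }g_\lambda.\tag{2.1}$$

We need two topological theorems. The *nerve* of a finite cover is the complex of subfamilies with nonempty intersection.

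**Theorem 2.3** (nerve theorem; [6, Corollary 4G.3], [1, Theorem 10.6]). *Consider a finite open cover of a metric space, or a finite cover of a complex by subcomplexes. If all nonempty intersections are contractible, the space is homotopy equivalent to the nerve.*

**Theorem 2.4** (a special case of Smale [13], with Whitehead's theorem). *A continuous surjection between compact semialgebraic sets whose fibres are convex is a homotopy equivalence.*

**Remark 2.5.** Call $Y$ *cellular* if it is a union of relatively open cells of a finite polytopal complex. By Lemma 2.2, $\mathcal E_\beta$ and $\mathcal E_u$ are cellular. Let $\hat Y$ be the subcomplex of the barycentric subdivision spanned by the barycentres lying in $Y$. Shrinking the other barycentric coordinates to zero, and renormalizing, is a deformation retraction of $Y$ onto $\hat Y$. A cover of $Y$ by relatively closed cellular sets $Y_k$ gives a cover of $\hat Y$ by the subcomplexes $\hat Y_k$, compatibly with intersections. Theorem 2.3 therefore applies to such covers too.

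## 3. Main results

We first prove the restrictions in the table, and then show that there are no others.

**Theorem 3.1.** *For every process and every $\beta$, the set $\mathcal E_\beta$ is path connected.*

**Proof.** Let $\pi\in\mathcal E_\beta$, choose $\lambda$ by Lemma 2.1, and let $\sigma$ be a deterministic policy using only tight actions. We join $\pi$ to $\sigma$ by three segments.

First move to $\sigma$ in the states inaccessible from the support of $\beta$. This does not change the payoff, and by Lemma 2.2 it ends at some $\pi'\in O_\lambda$. Next move to $\sigma$ in the transient states of $\pi'$. Before the endpoint no transition is lost and the recurrent classes are unchanged. At the endpoint all actions used are tight. So this segment lies in $O_\lambda$. Finally move to $\sigma$ through policies using only tight actions.

Thus each $O_\lambda$ lies in one path component of $\mathcal E_\beta$, and every component contains some $O_\lambda$. The sets $\{\lambda:\sigma\in O_\lambda\}$, for deterministic $\sigma$, form a finite closed cover of the connected space $\Lambda$. Hence there is only one component. □

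**Corollary 3.2.** *In a weakly communicating process, $\mathcal E_u$ is path connected.*

**Proof.** Let $R$ be a recurrent class of $\pi\in\mathcal E_u$. Move linearly to $\omega$ outside $R$. After the initial point $R$ is the only recurrent class, so by (2.1) the rest of the segment lies in $\mathcal E_+$. □

**Theorem 3.3.** *In a weakly communicating process, $\mathcal E_+$ is contractible.*

**Proof.** Let $X$ be the polytope of invariant state-action distributions:
$$X=\Big\{x\ge0:\ \sum_{i,a}x_{ia}=1,\quad x_j:=\sum_ax_{ja}=\sum_{i,a}x_{ia}p(j\mid i,a)\ \text{ for all }j\Big\}.$$
If $x\in X$ and $x_{ia}=x_i\pi_{ia}$ for all $(i,a)$, then $x$ is a mixture of the frequency vectors of recurrent classes of $\pi$. The maximal weighted reward on $X$ is therefore $g_\lambda$. Let $X_\lambda$ be the face where it is attained. Faces of $X$ are obtained by setting coordinates to zero, so
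$$x\in X_\lambda,\quad x'\in X,\quad\operatorname{supp}x'\subseteq\operatorname{supp}x\quad\Longrightarrow\quad x'\in X_\lambda.\tag{3.1}$$
The convex polyhedral sets $\{\lambda:\xi\in X_\lambda\}$, indexed by the vertices $\xi$ of $X$, form a closed cover of $\Lambda$. Their nerve $\mathcal N$ is contractible by Remark 2.5.

Now consider
$$W=\{(\pi,x)\in\mathcal E_+\times X:\ x_{ia}=x_i\pi_{ia}\text{ for all }i,a\}.$$
It is covered by the open sets $W_\xi=\{(\pi,x)\in W:\operatorname{supp}\xi\subseteq\operatorname{supp}x\}$. For a nonempty set $J$ of vertices write $W_J=\bigcap_{\xi\in J}W_\xi$. If $(\pi,x)\in W_J$ and $\pi\in O_\lambda$, then $x\in X_\lambda$, and (3.1) gives $J\in\mathcal N$.

Conversely, let $J\in\mathcal N$. Let $\bar x$ be the average of $J$ and put $S=\{i:\bar x_i>0\}$. Define $\bar\pi_{ia}=\bar x_{ia}/\bar x_i$ on $S$, and $\bar\pi=\omega$ elsewhere. The set $S$ is closed under $\bar\pi$ and accessible from every state. By (2.1) and (3.1), $(\bar\pi,\bar x)\in W_J$.

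We contract $W_J$ to this point. For $(\pi,x)\in W_J$ put $x^t=(1-t)x+t\bar x$. Let $\pi^t_{ia}=x^t_{ia}/x^t_i$ on $S$, and $\pi^t=\pi$ elsewhere. These formulas are continuous on $W_J\times[0,1]$, and $x^t_{ia}=x_i^t\pi^t_{ia}$ for all $(i,a)$.

Choose $\lambda$ with $\pi\in O_\lambda$. For $t<1$ the policy $\pi^t$ uses the same actions as $\pi$. A recurrent class of $\pi^1$ either misses $S$, and is then a class of $\pi$, or has its frequency vector supported in $\operatorname{supp}x$. Hence $\pi^1\in O_\lambda$ too. Now keep $\bar x$ fixed and move linearly from $\pi^1$ to $\bar\pi$. After its initial point this segment uses the same actions as $\bar\pi$.

Thus $W_J$ is contractible. By Theorem 2.3, $W\simeq\mathcal N$ is contractible.

Finally, let $W'$ be the part of $W$ over the compact deformation retract $\hat{\mathcal E}_+$. The set $W'$ is compact and semialgebraic, and it projects onto $\hat{\mathcal E}_+$ with convex fibres. By Theorem 2.4, the projection $W'\to\mathcal E_+$ is a homotopy equivalence. It factors through $W$, so $\mathcal E_+$ is contractible. □

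In the constructions we take $m=2$ and write the weights as $(\lambda,1-\lambda)$ with $0<\lambda<1$. A *sink* is an absorbing state with one action. Unspecified rewards are zero. A complex $K$ with vertex set $V$ is regarded as a subset of the simplex of distributions on $V$.

**Theorem 3.4.** *For every connected complex $K$ there is a two-objective process in which $\mathcal E_+$ deformation retracts onto a homeomorphic copy of $K$.*

**Proof.** List all maximal simplices of $K$ as $\sigma_1,\dots,\sigma_L$, with repetitions allowed, so that consecutive ones meet. Put $\theta_j=j/(L+1)$. For $v\in V$ let $f_v(\theta_j)$ be $0$ if $v\in\sigma_j$ and $-1$ otherwise. Extend $f_v$ linearly between these points and constantly beyond them. Then
$$f_v(\lambda)=f_v(0)+\sum_jc_{vj}(\lambda-\theta_j)_+$$
for suitable numbers $c_{vj}$. Choose $M>\max|c_{vj}|$ and put $\varepsilon=1/(4ML)$.

State $j\in\{1,\dots,L\}$ has two actions: stay, with reward zero, or leave for a sink with reward $(1-\theta_j,-\theta_j)$. Thus $g_\lambda(j)=(\lambda-\theta_j)_+$.

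State $0$ has action set $V$. Action $v$ leads to $j$ with probability $\varepsilon(M+c_{vj})$. With the remaining probability $q_v>0$ it leads to a sink paying $\varepsilon f_v(0)/q_v$ in both objectives. Followed by optimal play, action $v$ is worth
$$\varepsilon f_v(\lambda)+\varepsilon M\sum_j(\lambda-\theta_j)_+ .$$
So the conserving actions in state $0$ are the vertices of $\sigma_j$ when $\lambda=\theta_j$, and those of $\sigma_j\cap\sigma_{j+1}$ when $\theta_j<\lambda<\theta_{j+1}$.

Write a policy as $(z,x)$, where $z_j$ is the probability of leaving $j$ and $x$ is the rule in state $0$. Every positive $z_j$ gives the same average reward from $j$. Hence
$$O_{\theta_j}=Q_j\times\sigma_j,\qquad Q_j=(0,1]^{j-1}\times[0,1]\times\{0\}^{L-j}.$$
For any other $\lambda$, the set $O_\lambda$ lies in $O_{\theta_j}$ for an adjacent $\theta_j$. Therefore $\mathcal E_+=\bigcup_jQ_j\times\sigma_j$.

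For $x\in K$ put $s_j(x)=\min\{1,\operatorname{dist}(x,\sigma_1\cup\dots\cup\sigma_j)\}$. If $k$ is the least index with $x\in\sigma_k$, then $s_j(x)>0$ exactly for $j<k$. So $(s(x),x)\in\mathcal E_+$. If $(z,x)\in Q_j\times\sigma_j$, then $j\ge k$, and $(1-t)z+ts(x)\in Q_j$ for $t<1$. This is a deformation retraction onto the graph of $s$. □

Thus the correspondence in [4, Corollary 3.3] between policies and points of the linear program preserves efficiency, but need not preserve homotopy type. For u-efficiency even connectedness is lost.

**Theorem 3.5.** *For every complex $K$ there is a two-objective process with $\mathcal E_u\simeq K$.*

**Proof.** We first describe a process depending on a finite set $V$, nonempty subsets $V^+,V^-$, and two families $\mathcal C^+,\mathcal C^-$ of nonempty subsets of $V$. Besides sinks it has the following states.

- Each $v\in V$ chooses between sinks with rewards $(1,0)$ and $(0,1)$. Let $x_v$ be the probability of the second.
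- State $d^\pm$ chooses between a uniform move to $V^\pm$ and a sink with reward $\pm(2,-2)$. Let $y^\pm$ be the probability of the sink.
- For each $c\in\mathcal C^\pm$ there is a state with action set $c$. Action $v$ leads to $v$ or to $d^\pm$ with equal probabilities. All these actions are conserving.

Apply Lemma 2.2. The set $\Lambda_v(\pi)$ is $[\frac12,1)$, $\{\frac12\}$ or $(0,\frac12]$ according as $x_v=0$, $0<x_v<1$ or $x_v=1$. The set $\Lambda_{d^+}(\pi)$ contains $\frac12$ if $y^+=0$, and equals $[\frac23,1)$ if $y^+=1$. If $0<y^+<1$, it is $\{\frac23\}$ when $x$ vanishes on $V^+$ and is empty otherwise.

Suppose that $\Lambda_{d^+}(\pi)\neq\emptyset$. A state $c\in\mathcal C^+$ then imposes no condition if $y^+=0$. If $y^+>0$, it must use only actions $v$ with $x_v=0$. The conditions for the minus sign are symmetric, with $x_v=1$ in place of $x_v=0$.

Put
$$Z^+=\{x\in[0,1]^V:\text{each }c\in\mathcal C^+\text{ contains a }v\text{ with }x_v=0\},\qquad Z_0^+=\{x\in Z^+:x=0\text{ on }V^+\},$$
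and define $Z^-,Z_0^-$ symmetrically. The projection of $\mathcal E_u$ to the coordinates $(x,y^+,y^-)$ is
$$Y=\{(x,y^+,y^-):\ y^\pm>0\Rightarrow x\in Z^\pm,\quad 0<y^\pm<1\Rightarrow x\in Z_0^\pm\}.\tag{3.2}$$
Here $\mathcal E_u$ is compact, since using fewer actions only removes conditions. The fibres are products of simplices, so $\mathcal E_u\simeq Y$ by Theorem 2.4.

If $K$ is a simplex, a single sink proves the theorem. Otherwise let $V$ be its vertex set and fix $v_0\in V$, with unit vector $e$. Let $\mathcal C^+$ consist of the nonfaces of $K$, and put $\mathcal C^-=\{V\}$, $V^+=V\setminus\{v_0\}$ and $V^-=V$.

Then $Z^+$ consists of the vectors supported on a face of $K$, and $Z^-=\{x:\max_vx_v=1\}$. They are star-shaped about $\mathbf 0$ and $\mathbf 1$ respectively. Radial projection identifies $Z^+\cap Z^-$ with $K$. Also $Z_0^+=[\mathbf 0,e]$, $Z_0^-=\{\mathbf 1\}$ and $\mathbf 1\notin Z^+$. Hence $Y$ is the union of the seven polyhedra
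$$Z^+\times\{(1,0)\},\quad[\mathbf 0,e]\times[0,1]\times\{0\},\quad[0,1]^V\times\{(0,0)\},\quad\{\mathbf 1\}\times\{0\}\times[0,1],$$
$$Z^-\times\{(0,1)\},\quad\{e\}\times[0,1]\times\{1\},\quad(Z^+\cap Z^-)\times\{(1,1)\}.$$
Only consecutive ones meet, each time in a segment or a point. The first six are contractible, so their union is contractible. It meets the seventh in one point. Thus $Y\simeq K$. □

Both constructions rely on sinks. The next theorem shows that the same variety is possible when all states communicate, subject only to Theorem 3.3 and connectedness. It is proved in Appendix B.

**Theorem 3.6.** *For every connected complex $K$ there are a communicating two-objective process and a distribution $\beta$ concentrated at one state such that $\mathcal E_u\simeq\mathcal E_\beta\simeq K$.*

**Theorem 3.7.** *The table in Section 1 lists exactly the homotopy types of $\mathcal E_+$, $\mathcal E_\beta$ and $\mathcal E_u$ in each class of finite processes. Each type listed occurs with two objectives.*

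**Proof.** All these sets are nonempty and have finite homotopy type by Remark 2.5. In the unichain case $\Lambda_i(\pi)$ does not depend on $i$, so the sets coincide, as in [4, Theorem A.4]. Theorem 3.3 then gives the first row. The second row follows from Theorems 3.1, 3.3 and 3.6 and Corollary 3.2. The third follows from Theorems 3.1, 3.4 and 3.5. □

## Appendix A

We compare the two notions of efficiency as settings for local search. The first result carries the single-state connectivity studied in [8, 9, 12] to all finite average reward processes and all initial distributions.

**Theorem A.1.** *Any two deterministic β-efficient policies are joined by a sequence of deterministic β-efficient policies in which consecutive terms differ in one state.*

**Proof.** Follow the proof of Theorem 3.1, changing one state at a time. In the first and third stages the order is irrelevant. In the second, change the transient states of $\pi'$ in order of decreasing distance from its recurrent set, measured in the transition graph of $\pi'$.

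An unchanged transient state retains a path to that closed set, so it remains transient. Every recurrent state therefore uses a tight action, and Lemma 2.2 applies. The covering argument at the end of that proof already uses only deterministic policies. □

The second result rests on the connectivity problem for solutions of Boolean formulas, studied by Gopalan et al. [5]. We use the following version, due to Cardinal et al. [3, Theorem 2.2]. Given a family $\mathcal C$ of triples in $V$, call $x\in\{0,1\}^V$ a *solution* if it is nonconstant on every triple. It is PSPACE-complete to decide whether two given solutions are joined through solutions by changes of single coordinates.

**Theorem A.2.** *Given a two-objective process with rational data and two deterministic u-efficient policies, it is PSPACE-complete to decide whether they lie in the same path component of $\mathcal E_u$.*

**Proof.** Whether an open face of $C(S)$ lies in $\mathcal E_u$ can be decided in polynomial time. One evaluates its barycentre and tests domination from each initial state with the linear program of [4]. By Remark 2.5, a path exists exactly when there is a sequence of such faces with consecutive ones incident. The sequence can be guessed one face at a time, so Savitch's theorem gives membership in PSPACE.

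For hardness, use the process of Theorem 3.5 with $\mathcal C^\pm=\mathcal C\ne\emptyset$ and $V^\pm=V$. It has polynomial size. Now $Z_0^+=\{\mathbf 0\}$ misses $Z^-$, and $Z_0^-=\{\mathbf 1\}$ misses $Z^+$. By (3.2), the slice $(Z^+\cap Z^-)\times\{(1,1)\}$ is open and closed in $Y$.

This slice is a union of faces of the cube. Its vertices are the solutions, and its edges join precisely the solutions differing in one coordinate. Each solution lifts to a deterministic policy in $\mathcal E_u$, and the equivalence $\mathcal E_u\to Y$ is a bijection on path components. □

## Appendix B

We prove Theorem 3.6. The efficient recurrent classes will be arranged so that their pattern of disjointness has the homotopy type of $K$. The main task is to ensure that the choices in transient states add no further topology.

If $K$ is a point, one sink suffices. Otherwise we may assume that its nonempty faces can be listed without repetition as $v_1,\dots,v_n$, with
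$$w_j:=v_j\cap v_{j+1}\ne\emptyset\qquad(1\le j<n).$$
To arrange this, replace each simplex $\sigma$ by the simplex on $\sigma\times\{0,1\}$. The new complex deformation retracts onto $K$. Its edges lying over edges of $K$ form a connected spanning graph with even degrees. List these edges along an Euler circuit, and insert each remaining face at a visit to one of its vertices.

**States.** Let $P$ be the set of nonempty faces. The states are all subcomplexes $y$ of $K$, including the empty one, and a test state $\tau_u$ for each $u\in P\cup\{\emptyset\}$. Write $\langle u\rangle$ for the subcomplex of nonempty faces of $u$. For $v\in P$ put
$$H_v=\{y:v\in y\}\cup\{\tau_u:u\supseteq v\},\qquad R_v=\{y:v\text{ is a maximal face of }y\}.$$
Put also $H_\emptyset=E$, $H_\infty=\emptyset$, and $G_j=E\setminus H_{w_j}$.

**Actions.** There are four kinds.

- In each state of $R_v$, action $a_v$ moves uniformly over $R_v$.
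- In each state of $G_j$, two actions $b_j,b_j'$ both move uniformly over $G_j$.
- A nonempty subcomplex may delete any one maximal face, and $\langle\emptyset\rangle$ may move to $\tau_\emptyset$.
- In $\tau_u$, the test $w$ moves uniformly over $H_u\setminus H_w$. Here $w=\infty$, or $w\in P$ and $w\not\subseteq u$.

The process is communicating. Indeed $\tau_u$ leads to $\langle u\rangle$, deletions lead to $\langle\emptyset\rangle$ and then $\tau_\emptyset$, and from there the test $\infty$ reaches every state.

**Rewards.** The $k$th action in the list
$$a_{v_1},\,b_1,\,b_1',\,a_{v_2},\,b_2,\,b_2',\,\dots,\,a_{v_n}$$
earns $(k,-k^2)$. Every other action earns $(0,-9n^2)$. For each weight, the immediate reward is maximized by one listed action or by two neighbours in the list. Every pair of neighbours arises in this way.

**Lemma B.1.** *Let $v\in P$. If an action in a state outside $R_v$ can enter or leave $H_v$, it leads to $R_v$ with positive probability.*

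**Proof.** A deletion changes membership in $H_v$ only when it deletes $v$, which requires a state in $R_v$. The move to $\tau_\emptyset$ does not change membership.

Any other action moves uniformly over a set $S$ containing the current state. This set is $R_u$, or $H_u\setminus H_w$ with $w\not\subseteq u$ or $w=\infty$. Suppose that $S$ meets both $H_v$ and its complement. Since $S\subseteq H_u$, we have $v\not\subseteq u$. Hence $y=\langle u\rangle\cup\langle v\rangle$ lies in $R_v$.

If $S=R_u$, meeting $H_v$ forces $u\not\subseteq v$. If $S=H_u\setminus H_w$, it forces $w\not\subseteq v$ or $w=\infty$. In either case $y\in S$. □

Call the sets $R_v$ and $G_j$ *cores*. Under a policy $\pi$, the core $R_v$ and the face $v$ are *active* if only $a_v$ is used on $R_v$. The core $G_j$ is active if only $b_j,b_j'$ are used on it. Active cores are recurrent classes, so they are pairwise disjoint. Active cores $G_j$ and $R_v$ are *linked* if a single action is used throughout $G_j$ and it is a neighbour of $a_v$.

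For $u\ne v$, the cores $R_u,R_v$ are disjoint exactly when $u,v$ are comparable. The cores $G_j,R_v$ are disjoint exactly when $w_j\subseteq v$. All $G_j$ contain $\langle\emptyset\rangle$. In particular, a policy has at most one linked pair.

Let $\mathcal M$ be the complex of pairwise disjoint families of cores. It consists of the barycentric subdivision of $K$ and, for each $j$, a cone over the chains of faces containing $w_j$. The base of this cone is itself a cone with apex $w_j$. Therefore
$$\mathcal M\simeq K.\tag{B.1}$$

**Lemma B.2.** *We have $\Lambda_s(\pi)\ne\emptyset$ if and only if the recurrent classes accessible from $s$ consist of one active core or of a linked pair.*

**Proof.** Each listed reward can be earned forever on its core. By (2.1), $\Lambda_s(\pi)\neq\emptyset$ exactly when all actions used in the accessible recurrent classes belong to one pair of neighbours.

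Suppose this holds. A class using $a_v$ contains $R_v$. No neighbour of $a_v$ is available in $R_v$, so $R_v$ is active and is the whole class. A class using no $a_v$ uses only $b_j,b_j'$ for one $j$, and is the active core $G_j$. Two distinct active cores use just one pair of neighbours precisely when they are linked. The converse is immediate. □

Let $u_1\subsetneq\dots\subsetneq u_p$ be the active faces of $\pi$. The *level* of a state is the number of the sets $H_{u_k}$ that contain it.

**Lemma B.3.** *Under $\pi\in\mathcal E_u$, a transition can change the level only between $0$ and $1$. If such a transition is possible and $G_j$ is active, then $G_j$ and $R_{u_1}$ are linked.*

**Proof.** Give the active cores distinct colours, except that a linked pair shares one colour. By Lemma B.2, every state inherits a unique colour from the classes it can reach. Transitions preserve colour. Every action in $\tau_u$ can lead to $\langle u\rangle$, so these two states have the same colour.

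We first show that the level determines the colour. Let $v$ be an active face or $\emptyset$, and let $\kappa$ be the colour of $\langle v\rangle$. Let $N$ be the set of faces $u\supseteq v$ such that $\langle u\rangle$ has another colour. Let $v'$ be the intersection of the members of $N$, or $\infty$ if $N$ is empty.

(i) *If $N\ne\emptyset$, then $v'\in N$.* Otherwise $\tau_{v'}$ has colour $\kappa$. Any action it uses, including $b_j$ or $b_j'$, reaches all of some set $H_{v'}\setminus H_w$ with $w\not\subseteq v'$ or $w=\infty$. This set contains no $\langle u\rangle$ with $u\in N$. So $w\neq\infty$ and every member of $N$ contains $w$. This gives $w\subseteq v'$, a contradiction.

(ii) *All states of $H_v\setminus H_{v'}$ have colour $\kappa$.* For the states $\langle u\rangle$ and $\tau_u$ this follows from the definition of $N$. It also holds on $R_v$ when $v\ne\emptyset$. For any other subcomplex $y$ in this set, use induction on its size and consider an action used in $y$.

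- A deletion leads to a smaller subcomplex in the same set.
- If $b_j$ or $b_j'$ is available, then $w_j\notin y$, so it can lead to $\langle v\rangle$.
- An action $a_u$ can lead to $\langle u\rangle\cup\langle v\rangle$. If $v\subseteq u$, this is $\langle u\rangle\in H_v\setminus H_{v'}$. Otherwise it lies in $R_v$.

In each case $y$ has colour $\kappa$.

(iii) *If $N\ne\emptyset$, then $v'$ is active.* By (i), $v\subsetneq v'$ and $\langle v'\rangle$ has a colour other than $\kappa$. Consider any $y\in R_{v'}$ of that colour. Deleting $v'$ leads into $H_v\setminus H_{v'}$. An available action $b_j$ or $b_j'$ can lead to $\langle v\rangle$. An available $a_u$ with $u\ne v'$ can lead to $\langle u\rangle\cup\langle v\rangle\in H_v\setminus H_{v'}$. By (ii), none of these is used in $y$.

All other actions stay in $R_{v'}$. Hence every state accessible from $\langle v'\rangle$ lies in $R_{v'}$, and $R_{v'}$ contains an active core. It contains no core other than itself, which proves (iii).

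Start with $v=\emptyset$ and repeat until $N$ is empty. The resulting sets $H_v\setminus H_{v'}$ partition $E$. Each has one colour and is a union of levels. So the level determines the colour.

Level $k\ge1$ contains $R_{u_k}$, so the positive levels have distinct colours. A change of level must therefore be between $0$ and some $k\geq1$. It enters or leaves $H_{u_1}$, and it does not start in the closed class $R_{u_1}$. By Lemma B.1 its colour is that of $R_{u_1}$, so $k=1$. An active $G_j$ lies in level $0$, and must then be linked to $R_{u_1}$. □

**Proof of Theorem 3.6.** Let $\beta$ be concentrated at $\langle\emptyset\rangle$, and let $\mathcal E$ be either $\mathcal E_u$ or $\mathcal E_\beta$. For a nonempty family $J$ of cores, let $\mathcal E^J$ consist of the policies in $\mathcal E$ under which all members of $J$ are active.

The sets for single cores are cellular and relatively closed, and by Lemma B.2 they cover $\mathcal E$. The set $\mathcal E^J$ is empty unless $J\in\mathcal M$. By (B.1) and the nerve theorem, it remains to show that $\mathcal E^J$ is nonempty and contractible for $J\in\mathcal M$.

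*A reference policy.* Let $s_1\subsetneq\dots\subsetneq s_q$ be the faces whose cores belong to $J$. If $J$ contains some $G_j$, call all of them *dividers*. Otherwise the dividers are $s_2,\dots,s_q$. The nested sets $H_s$, for dividers $s$, cut $E$ into *blocks*. Each block contains exactly one member of $J$.

Define $\pi_J$ as follows. On the members of $J$ use $a_v$ or $b_j$, as appropriate. In any other subcomplex delete a maximal face, or move to $\tau_\emptyset$ if the subcomplex is empty. In any other state $\tau_u$ use the test $w$, where $w$ is the smallest divider not contained in $u$, or $\infty$ if there is none.

These actions preserve blocks, and every state can reach a member of $J$. Indeed, tests lead to subcomplexes, and deletions continue until a member of $J$ or $\langle\emptyset\rangle$ is reached. The latter state either lies in some $G_j\in J$ or leads through $\tau_\emptyset$ to $\langle s_1\rangle$. Thus $\pi_J\in\mathcal E_u^J\subseteq\mathcal E_\beta^J$.

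*Contraction of $\mathcal E_u^J$.* For $\pi\in\mathcal E_u^J$, let $\pi^t$ equal $\pi$ on the members of $J$ and $(1-t)\pi+t\pi_J$ elsewhere. For $t>0$ its recurrent classes are exactly the members of $J$.

Each level of $\pi$ lies in a block. By Lemma B.3, $\pi$ preserves blocks, with one possible exception. If $G_j\in J$ and $s_1=u_1$, it may move between the first two blocks, and then $G_j$ and $R_{s_1}$ are linked. They remain linked under $\pi^t$. Lemma B.2 now gives $\pi^t\in\mathcal E_u^J$.

The endpoint $\pi^1$ can differ from $\pi_J$ only in the mixture of $b_j$ and $b_j'$ on some $G_j\in J$. Moving this mixture linearly to $b_j$ completes the contraction.

*Contraction of $\mathcal E_\beta^J$.* If $G_j\in J$, the process starts in $G_j$. Then $\mathcal E_\beta^J$ is a whole face of $C(S)$, and is convex.

Otherwise let $B$ be the block containing $\langle\emptyset\rangle$. A policy in $\mathcal E_\beta^J$ cannot leave $B$ when started there. To do so it would enter $H_{s_2}\subseteq H_{s_1}$. Both $R_{s_1}$ and $R_{s_2}$ would then be accessible by Lemma B.1, contrary to Lemma B.2.

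In each state of $B$, transfer linearly to the action of $\pi_J$ all probability assigned to actions that can leave $B$. This deformation is continuous, keeps $J$ active, and changes the policy only in inaccessible states. At its end $B$ is closed. Now move linearly to $\pi_J$. The set $B$ stays closed, and after the initial point its only recurrent class is $R_{s_1}$. Hence $\mathcal E_\beta^J$ is contractible. □
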